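\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\AUROC}{\mathrm{AUROC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Memory Cost of Environment-Aware\\ Out-of-Distribution Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vision--language model that passes through a sequence of environments should reject images from the environments it has left.
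Sekeh and Wisell asked when previous environments help with this task and why detection deteriorates as they accumulate.
We give worst-case answers that apply to every detector, by determining how much of the past must be remembered.
Suppose that each environment has $C$ classes, and that unknown prototypes separate all classes with cosine margin $\gamma$, so that a perfect maximum-concept-matching detector exists.
We prove that keeping the false-positive rate below $\varepsilon$ on each of $T$ previous environments, at a true-positive rate of $95\%$, takes
\[
\widetilde\Theta\Big(\frac{TC}{\varepsilon}\min\{d,\gamma^{-2}\}^{2}\Big)
\]
bits of memory in embedding dimension $d$, given polynomially many examples.
Replaying randomly projected examples attains this bound in polynomial time.
The main result is the lower bound.
It is unconditional and places no restriction on the form of the memory, the form or size of the detector, or the computation.
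In high dimension it persists with $\exp(\Omega(\gamma^2d))$ examples of the current environment, and a learner with substantially fewer than $\gamma^{-4}$ bits per class can be forced to an AUROC near $1/2$.
The same lower bound holds for class-incremental learning, and it determines, up to logarithmic factors, the one-pass space complexity of large-margin classification with arbitrary output classifiers.
The proof hides the separating direction in a percolated Gaussian branching random walk, and uses a differential inequality in the percolation parameter to show that no short summary reveals it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Vision--language models (VLMs) such as CLIP \citep{radford2021} support a simple rule for out-of-distribution (OOD) detection.
Maximum concept matching (MCM) accepts an image when its embedding has a large cosine with one of the current class prototypes \citep{ming2022}.
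In continual deployment the current classes change, and images that were in-distribution (ID) earlier become OOD.
When the new classes resemble old ones, the prototypes have to be adapted to tell them apart, at a time when the old data may no longer be available.

\citet{sekeh2026} formalized this cross-environment OOD model and raised two questions.
The first is when a detector should draw on previous environments.
The second is why detection fails after many environments have been learned.
They proposed a score that uses the previous environment, divided OOD environments into soft and hard ones by the MCM score gap, and showed that pooling all prototypes can only raise the false-positive rate.
Their results concern particular scores, and their procedure keeps the training representations of every environment.
This leaves open which failures a better detector could avoid, and whether a compact summary such as their contribution scores could take the place of the stored data.

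We study these questions in a favorable setting.
We assume that there are prototypes, unknown to the learner, that separate every class from all others with margin $\gamma$.
With these prototypes every environment is soft OOD for every other, and MCM makes no errors.
The only difficulty is that the learner carries just $B$ bits from one environment to the next.
When the dimension is at least of order $\gamma^{-2}$, we show that the best guarantee on the false-positive rate for each of $T$ previous environments is
\begin{equation}\label{eq:headline}
\widetilde\Theta\Big(\min\Big\{1,\ \frac{TC}{\gamma^4B}\Big\}\Big).
\end{equation}
After a random projection, a separating prototype takes only $\widetilde O(\gamma^{-2})$ bits to describe.
The memory needed to \emph{find} good prototypes later is therefore larger than the prototypes themselves by a factor of about $1/(\varepsilon\gamma^2)$, where $\varepsilon$ is the target rate.

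The main obstacle to a lower bound is that a detector need not find a separating hyperplane.
It can fit a density to the current environment, use nearest neighbors, or recognize old images by a short hash.
To defeat all such rules, an old image must look like a typical new image \emph{given everything the learner knows}, even though a hyperplane separates the two with a margin.
Such a hyperplane forces the two means apart, and a mean is cheap to store.
Our construction masks the informative part of this difference in every average that the learner might have stored, at all scales at once.

The paper makes four contributions.
\begin{itemize}
\item \textbf{The optimal memory for continual OOD detection.} We determine the dependence on $T$, $C$, $\varepsilon$, $\gamma$ and $d$ simultaneously, up to logarithmic factors (Theorem~\ref{thm:main}). No summary improves on replay of randomly projected examples by more than these factors.
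\item \textbf{Soft environments become hard under bounded memory.} Below about $\gamma^{-4}$ bits per class, every score can be driven to chance on a perfectly separable stream (Theorem~\ref{thm:lower}). The tool is a new information inequality for branching random walks (Lemma~\ref{lem:key}).
\item \textbf{Detector-independent accounts of isolated and cascaded detection.} Ignoring the past costs exponentially many examples (Corollary~\ref{cor:isolated}). At fixed memory, the optimal guarantee for each past environment worsens linearly in $T$, while the guarantee for their average is almost unaffected (Corollary~\ref{cor:average}).
\item \textbf{Lower bounds for classification.} The bound transfers to class-incremental learning and to one-pass large-margin classification with any output classifier (Corollary~\ref{cor:classification}).
\end{itemize}

\section{Related Work}
\label{sec:related}

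\textbf{Continual OOD detection.}
We take the cross-environment model and the soft/hard terminology from \citet{sekeh2026}, and use none of their theorems.
\citet{kim2022} relate class-incremental learning to per-task OOD detection, and \citet{fang2022} study when OOD detection is learnable.
Recent methods calibrate scores across tasks \citep{elaraby2026} or avoid rehearsal \citep{udayangani2026}.
Our results limit what any such method can guarantee from separability alone.

\textbf{Memory in continual learning.}
\citet{knoblauch2020} argued that optimal continual learning needs perfect memory; \citet{knoblauch2026} correct the statement and prove it for expressive task families.
\citet{chen2022} prove that, for a hypothesis class constructed from lines over finite fields, even improper learners need as much memory as replay.
We borrow two ideas from that work: hiding old data inside the new distribution, and letting the last task single out one of many independent earlier instances.
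Their lower bound charges for the description of the final classifier, and they observe that it fails otherwise when the last task is known exactly.
Ours concerns prototype classifiers with a margin, and it holds if \emph{either} the description length \emph{or} the number of current examples is subexponential.
\citet{xu2026} obtains memory laws for constrained regression updates, including a separation between individual and average protection that parallels Corollary~\ref{cor:average}.

\textbf{Space and communication for linear separators.}
The closest result is due to \citet{dagan2019}.
They prove that a one-pass algorithm that must \emph{output a hyperplane} with small constant error needs $\Omega(\gamma^{-4})$ bits.
They also describe an $\widetilde O(1/(\varepsilon\gamma^4))$ upper bound by subsampling and random projection \citep{arriaga2006,blum2006}.
Algorithm~\ref{alg:replay} adapts that scheme, and we claim no new idea in it.
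Their lower bound extracts an approximate null vector from the output hyperplane, so it does not apply to general scores.
We remove the restriction on the output and obtain the factors $T$, $C$ and $1/\varepsilon$.
\citet{daume2012} proved an $\Omega(1/\varepsilon)$ one-way bound for linear classifiers in the plane.
Strong data processing is a standard tool in distributed estimation \citep{braverman2016,hadar2019}, and it supplies one of our two factors of $\gamma^2$.
The other comes from Lemma~\ref{lem:key}, whose linear analogue was suggested to us by the analysis of uniform row sampling in \citet{cohen2015}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Environments.}
An environment $\Env_t$ is a distribution $P^{id}_t$ of pairs $(x,y)\in\Sph\times[C]$, where $x$ is a normalized image embedding and $y$ is its class.
Its image marginal is $P^I_t$.
A stream is a sequence of at least two and at most $T+1$ environments.

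\begin{definition}[Separated stream]\label{def:separated}
A stream is \emph{$\gamma$-separated} if there are unit vectors $u_{t,c}$ and a threshold $\ell$ such that, for all $s,t,c$ and $P^{id}_s$-almost every $(x,y)$,
\[
\ip{u_{t,c}}{x}\ge\ell+\gamma\quad\text{if }(t,c)=(s,y),
\qquad
\ip{u_{t,c}}{x}\le\ell\quad\text{otherwise.}
\]
\end{definition}

The MCM score $\max_c\ip{u_{t,c}}{x}$ then separates $\Env_t$ perfectly from all other environments, with a score gap of at least $\gamma$.
The learner knows $\gamma$ but not these prototypes.
In particular, we do not assume that the pretrained text prototypes already have this property.

\paragraph{Cross-Environment OOD Detection.}
A detector at step $t$ is a map $D_t:\Sph\to\{0,1\}$, where $1$ means ID.
For independent $x\sim P^I_t$ and $x'\sim P^I_s$ with $s<t$, put
\[
\TPR_t=\Pr[D_t(x)=1],\qquad \FPR_t(s)=\Pr[D_t(x')=1].
\]
Bounding every $\FPR_t(s)$ is equivalent to bounding the false-positive rate on every mixture of previous environments.
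For a real-valued score $g_t$, put $\AUROC_t(s)=\Pr[g_t(x)>g_t(x')]+\frac12\Pr[g_t(x)=g_t(x')]$.

\paragraph{Learners.}
All learners have free access to a random string $\omega$ that is independent of the stream.

\begin{definition}[Bounded-memory learner]\label{def:learner}
At step $t$, a \emph{$(B,n)$-learner} receives a state $M_{t-1}\in\{0,1\}^B$ and $n$ independent examples from $P^{id}_t$.
It outputs a detector or a score, and a new state $M_t$.
The state $M_0$ is fixed, and all maps are arbitrary measurable functions.
A \emph{full-access} $(B,n)$-learner sees all of $\Env_t$ in place of a sample, but its detector or score must be determined by $\omega$, $M_{t-1}$ and $n$ further bits.
\end{definition}

Everything that is learned and carried forward counts toward $B$, including exemplars, moments, prompts and adapter weights.
We write $B^*(\varepsilon,n)$ for the least $B$ for which some $(B,n)$-learner satisfies
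\begin{equation}\label{eq:goal}
\E\,\TPR_t\ge0.95\quad\text{and}\quad \E\,\FPR_t(s)\le\varepsilon\qquad\text{for all }s<t
\end{equation}
on every $\gamma$-separated stream.
The expectations are over $\omega$ and the examples.
Throughout, $K$ is a sufficiently large absolute constant whose value may change between occurrences.
Logarithms and mutual information are in natural units.

\begin{table}[ht]
\centering
\caption{Main notation.}
\begin{tabular}{lll}
\hline
\textbf{Symbol} & \textbf{Meaning} & \textbf{Defined in}\\
\hline
$T$, $C$, $d$ & previous environments, classes per environment, dimension & Sec.~\ref{sec:prelim}\\
$\gamma$, $\varepsilon$ & margin, target false-positive rate & Def.~\ref{def:separated}, (\ref{eq:goal})\\
$B$, $n$ & bits of memory, examples per environment & Def.~\ref{def:learner}\\
$\kappa$, $\Lambda$ & $\min\{d,\gamma^{-2}\}$, $\log(TCd/(\varepsilon\gamma))$ & Thm.~\ref{thm:main}\\
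$H$, $N$, $X_v$, $z_a$ & depth, leaves per tree, increments, leaf positions & Sec.~\ref{sec:lower}\\
$\Gamma$, $p$, $\theta$ & retained nodes, marking probability, root perturbation & Sec.~\ref{sec:lower}\\
\hline
\end{tabular}
\end{table}

\section{Theory}
\label{sec:theory}

We state the main theorem, then its two halves, and then its consequences.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Optimal Memory}

\begin{theorem}[Memory cost of environment-aware detection]\label{thm:main}
Let $0<\gamma\le1/50$ and $0<\varepsilon\le1/2$, and put $\kappa=\min\{d,\gamma^{-2}\}$ and $\Lambda=\log(TCd/(\varepsilon\gamma))$.
\begin{enumerate}
\item[(a)] If $n\ge KC\kappa\Lambda^2/\varepsilon$, then a polynomial-time learner achieves
\[
B^*(\varepsilon,n)\le K\Lambda^4\cdot\frac{TC}{\varepsilon}\,\kappa^2 .
\]
\item[(b)] If $d\ge K(\Lambda+\log n)$, then
\[
B^*(\varepsilon,n)\ge\frac{1}{K\log^4(1/\gamma)}\cdot\frac{TC}{\varepsilon}\,\min\Big\{\frac{d}{\Lambda+\log n},\ \gamma^{-2}\Big\}^2 .
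\]
The same lower bound holds for full-access learners.
\end{enumerate}
\end{theorem}

The two bounds agree up to powers of $\Lambda$ when $n$ is polynomial in the parameters.
If $d\ge K\gamma^{-2}\Lambda$, they continue to agree up to $n=\exp(\gamma^2d/K)$.
In that range, further examples of the current environment cannot replace memory of the previous ones.
Solving for $\varepsilon$ gives (\ref{eq:headline}).

\subsection{Sketched Replay Rejects Every Previous Environment}

Let $G\in\R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries drawn from $\omega$; if $k=d$, let $G$ be the identity.
The \emph{sketch} $\hat x$ of an image is $Gx$ with each coordinate clipped to $[-2,2]$ and rounded to the nearest multiple of $h=\gamma/(50\sqrt k)$.
Algorithm~\ref{alg:replay} stores sketches and uses them as negative examples for the perceptron.
Its output is an MCM detector with learned prototypes and one threshold per class.

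\begin{algorithm}[ht]
\caption{Environment-aware detection by sketched replay}
\label{alg:replay}
\begin{algorithmic}[1]
\REQUIRE margin $\gamma$; sketch dimension $k$; sample size $n_0$
\STATE $\mathcal M\leftarrow\emptyset$
\FOR{each environment $\Env_t$}
\STATE draw $n_0$ examples $(x_i,y_i)$ from $P^{id}_t$
\FOR{$c=1,\ldots,C$}
\STATE $\mathcal S\leftarrow\{(\hat x_i,1):y_i=c\}\cup\{-(\hat x,1):\hat x\in\mathcal M\}\subset\R^{k+1}$; \quad $v_c\leftarrow0$
\STATE while some $\xi\in\mathcal S$ has $\ip{v_c}{\xi}\le1$, set $v_c\leftarrow v_c+\xi$ \hfill (at most $180/\gamma^2$ times)
\ENDFOR
\STATE \textbf{output} $D_t(x)=\ind\{\max_c\ip{v_c}{(Gx,1)}>0\}$
\STATE add $\hat x_1,\ldots,\hat x_{n_0}$ to $\mathcal M$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for sketched replay]\label{thm:upper}
Let $\gamma,\varepsilon,\zeta\in(0,1)$.
Suppose that $k=d$ or $k\ge K\gamma^{-2}\log(2n_0TC/\zeta)$, and that
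$n_0\ge K\big(Ck\log(2k/\gamma)+\log(2T/\zeta)\big)/\varepsilon$.
On every $\gamma$-separated stream, with probability at least $1-\zeta$, Algorithm~\ref{alg:replay} has $\TPR_t\ge1-\varepsilon$ and $\FPR_t(s)\le\varepsilon$ for all $s<t$.
It stores $O(n_0k\log(2k/\gamma))$ bits per environment.
\end{theorem}

\subsection{Soft OOD Becomes Hard under Bounded Memory}
\label{sec:lower}

\begin{theorem}[No detector can use substantially less memory]\label{thm:lower}
Let $0<\gamma\le1/50$, let $0<\delta\le1$, and let $L\ge1$ be an integer. Suppose that
\[
d\ge K\gamma^{-2}\log\frac{nTCL}{\gamma\delta}
\qquad\text{and}\qquad
B\le\frac{\delta^4\,TCL}{K\gamma^4\log^4(1/\gamma)} .
\]
For every $(B,n)$-learner, with or without full access, there are a $\gamma$-separated stream and an index $s\le T$ such that
\[
\E\,\FPR_{T+1}(s)\ \ge\ \frac{\E\,\TPR_{T+1}-\delta}{L}.
\]
If $L=1$ and the learner outputs a score, there are such a stream and index with $\E\,\AUROC_{T+1}(s)\le\frac12+\delta$.
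Each environment in these streams is uniform on a finite list, whose length is determined by the parameters and polynomial in $n,C,L,1/\gamma,1/\delta$.
\end{theorem}

In the hard streams, a previous class consists of the leaves of branching random walks.
A current class is a look-alike of one such walk, in which three things are redrawn: the leaf increments, a few random subtrees, and a small component of the root increment.
The last change moves all images in a common direction and creates the margin.
To find that direction, the learner would like to compare an average of old images with the matching average of new ones.
Small averages are obscured by the leaf increments, and large ones by the redrawn subtrees.
The learner cannot avoid these subtrees, because it wrote its memory before they were chosen.
The next two lemmas turn this reasoning about averages into a statement about all summaries.

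\paragraph{The forest.}
Take $C$ complete binary trees of depth $H\ge2$, with roots $r_1,\ldots,r_C$ and $N=2^H$ leaves each.
Write $u\preceq v$ if $u$ lies on the path from a root to $v$, endpoints included.
Give each node an independent increment $X_v\sim\mathcal N(0,I_d)$.
For a leaf $a$ and a node $v$, let
\[
z_a=\sum_{u\preceq a}X_u,\qquad S_v=\sum_{\text{leaves }a\succeq v}X_a,
\]
and let $Z=(z_a)_a$.
A \emph{summary} is a finite-valued function $M$ of $Z$ and of independent randomness.
Its information per tree is $m=I(M;Z)/C$.

A \emph{cluster} is a set of non-leaf nodes that contains all roots and is closed under taking ancestors.
Let $\mathcal V$ be the set of nodes that are neither roots nor leaves.
Mark each node of $\mathcal V$ with probability $p$, independently of everything else.
Let $\Gamma_p$ be the cluster of non-leaf nodes $v$ such that no $u\preceq v$ is marked.
For a fixed cluster $\Gamma$, write $X_\Gamma=(X_v)_{v\in\Gamma}$ and define
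\[
J(\Gamma)=\sum_{c=1}^C\E\,\big\|\,\E[S_{r_c}\mid M,X_\Gamma]\,\big\|^2 .
\]
As the proof of Lemma~\ref{lem:lookalike} shows, this is the Fisher information that $M$ carries about translations of whole trees, for an observer who knows $X_\Gamma$.

\begin{lemma}[Percolation hides translations]\label{lem:key}
For every summary and every $0<p\le1/2$,
\[
\E\,J(\Gamma_p)\le 16\,Cm/p^2 .
\]
\end{lemma}

The bound depends on neither $N$ nor $d$.
Without percolation no such bound holds: a quantized sum of the leaf positions of each tree then reveals $S_{r_c}$, and gives $J\approx CNd$ with only $m=O(d\log N)$.

\paragraph{The look-alike.}
Fix $\theta\in(0,1)$ and take fresh standard Gaussian vectors $V_1,\ldots,V_C$. Put
\begin{equation}\label{eq:split}
X'_c=\sqrt{1-\theta^2}\,X_{r_c}-\theta V_c,\qquad W_c=\theta X_{r_c}+\sqrt{1-\theta^2}\,V_c .
\end{equation}
These are independent standard Gaussian vectors, and $X_{r_c}=\sqrt{1-\theta^2}\,X'_c+\theta W_c$.
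The retained information is
\[
F=\big(\Gamma_p,\ (X'_c)_{c},\ (X_v)_{v\in\Gamma_p\cap\mathcal V}\big).
\]
Define $\tilde z_a$ in the same way as $z_a$, keeping $F$ and replacing every $W_c$, and every $X_v$ with $v\notin\Gamma_p$, by fresh copies $\tilde W_c$ and $\tilde X_v$.

\begin{lemma}[Old leaves look like new ones]\label{lem:lookalike}
Let $a$ be an independent uniform leaf of the forest. For every summary and every $0<p\le1/2$,
\[
\TV\big((M,F,a,z_a),\ (M,F,a,\tilde z_a)\big)\le pH+\sqrt{\frac{m}{2N}}+\frac{2\theta^2\sqrt m}{p}.
\]
\end{lemma}

We will take $H$ and $1/p$ logarithmic in $1/\gamma$, and $\theta$ equal to $\gamma$ up to a logarithmic factor.
Distinguishing $z_a$ from $\tilde z_a$ then requires $m=\widetilde\Omega(\gamma^{-4})$.
Nevertheless $V_c$ separates them, since it is independent of $z_a$ and correlated with $\tilde z_a$.

\medskip\noindent\textbf{Remark.}
The proof of Theorem~\ref{thm:lower} gives the learner two things at no charge: an anchor vector for each previous class, and the law from which the current list was drawn.
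The bound therefore survives if the anchors and the class means of that law are supplied as free text prototypes.
It then covers every score built from these text banks, the memory and the current sample, including cross-environment MCM.

\subsection{Isolated Detection, Cascaded Detection, and Classification}

A detector that treats each environment in isolation is a learner with $B=0$.

\begin{corollary}[The cost of ignoring previous environments]\label{cor:isolated}
If $d\ge K\log(2nC/\delta)$, every $(0,n)$-learner has $\E\,\AUROC_2(1)\le\frac12+\delta$ on some $\frac1{50}$-separated stream.
Conversely, if $\gamma\le1$ and $n\ge(7/\gamma)^d/\varepsilon$, some $(0,n)$-learner has $\FPR_t(s)=0$ and $\E\,\TPR_t\ge1-\varepsilon$ on every $\gamma$-separated stream.
\end{corollary}

Thus memory of the past reduces the number of examples from exponential in $d$ to $\widetilde O(C\kappa/\varepsilon)$.
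The converse also shows that Theorem~\ref{thm:main}(b) needs some upper limit on $n$.

\begin{corollary}[Individual and average rejection]\label{cor:average}
Weaken the second requirement of (\ref{eq:goal}) to $\frac1{t-1}\sum_{s<t}\E\,\FPR_t(s)\le\varepsilon$ for all $t\ge2$.
Then both bounds of Theorem~\ref{thm:main} hold with $TC/\varepsilon$ replaced by $C/\varepsilon$.
\end{corollary}

This identifies the unavoidable part of cascaded failure.
With memory polylogarithmic in $T$, a detector can keep rejecting most previous environments.
A guarantee for each one of them requires memory linear in $T$, whatever the score.

\begin{corollary}[Classification with arbitrary output]\label{cor:classification}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\varepsilon\le1/20$. The bound of Theorem~\ref{thm:main}(b) holds for class-incremental learners whose final classifier, over all $(T+1)C$ classes, has expected error at most $\varepsilon$ on each environment of every $\gamma$-separated stream.
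\item[(b)] Let $\varepsilon\le1/40$, $\gamma\le1/200$ and $d\ge K\gamma^{-2}\log(1/(\varepsilon\gamma))$.
Consider a randomized one-pass algorithm that reads any list of labeled unit vectors in $\R^{d+1}$ that a homogeneous halfspace separates with margin $\gamma$.
Suppose that its final state and its random string determine a classifier, of any form, with expected error at most $\varepsilon$ on the list.
Then it uses $\Omega\big(1/(\varepsilon\gamma^4\log^4(1/\gamma))\big)$ bits.
\end{enumerate}
\end{corollary}

Part (b) matches the upper bound of \citet{dagan2019} in both $\varepsilon$ and $\gamma$, up to logarithmic factors.

\section{Conclusion}
\label{sec:conclusion}

We determined how much a detector must remember in order to reject previous environments.
In high dimension, on streams that prototypes separate with margin $\gamma$, the answer is $\widetilde\Theta(1/(\varepsilon\gamma^4))$ bits per class.
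Random exemplars attain this cost after random projection, and no other use of memory does substantially better.
A large score gap therefore does not ensure that a continual learner can detect an environment, when the prototypes that realize the gap have to be learned.

The bounds are worst-case and asymptotic, and we make no claim that real embeddings resemble the hard streams.
The upper bound assumes a fixed encoder and exact separability.
We leave open the exact logarithmic factors, the optimal memory for non-separable streams, and the trade-off when $\log n$ lies between $\gamma^2d$ and $d\log(1/\gamma)$.

\begin{thebibliography}{99}\small
\bibitem[Arriaga and Vempala(2006)]{arriaga2006} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem[Bakry et~al.(2014)]{bakry2014} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
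\bibitem[Blum(2006)]{blum2006} A.~Blum. Random projection, margins, kernels, and feature-selection. In \emph{Subspace, Latent Structure and Feature Selection}. Springer, 2006.
\bibitem[Braverman et~al.(2016)]{braverman2016} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{Proc. STOC}, 2016.
\bibitem[Chen et~al.(2022)]{chen2022} X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for continual learning. In \emph{Proc. FOCS}, 2022.
\bibitem[Cohen et~al.(2015)]{cohen2015} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem[Dagan et~al.(2019)]{dagan2019} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{Proc. COLT}, 2019.
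\bibitem[Daum\'e et~al.(2012)]{daume2012} H.~Daum\'e III, J.~Phillips, A.~Saha, and S.~Venkatasubramanian. Protocols for learning classifiers on distributed data. In \emph{Proc. AISTATS}, 2012.
\bibitem[ElAraby et~al.(2026)]{elaraby2026} M.~ElAraby, S.~Nashed, and L.~Paull. TOOD: Task-aware out-of-distribution score calibration for continual learners. arXiv:2607.29592, 2026.
\bibitem[Fang et~al.(2022)]{fang2022} Z.~Fang, Y.~Li, J.~Lu, J.~Dong, B.~Han, and F.~Liu. Is out-of-distribution detection learnable? In \emph{Proc. NeurIPS}, 2022.
\bibitem[Gross(1975)]{gross1975} L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.
\bibitem[Hadar et~al.(2019)]{hadar2019} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{Proc. STOC}, 2019.
\bibitem[Kim et~al.(2022)]{kim2022} G.~Kim, C.~Xiao, T.~Konishi, Z.~Ke, and B.~Liu. A theoretical study on solving continual learning. In \emph{Proc. NeurIPS}, 2022.
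\bibitem[Knoblauch and Diethe(2026)]{knoblauch2026} J.~Knoblauch and T.~Diethe. Optimal continual learning, revisited. arXiv:2612.28835, 2026.
\bibitem[Knoblauch et~al.(2020)]{knoblauch2020} J.~Knoblauch, H.~Husain, and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. In \emph{Proc. ICML}, 2020.
\bibitem[Ming et~al.(2022)]{ming2022} Y.~Ming, Z.~Cai, J.~Gu, Y.~Sun, W.~Li, and Y.~Li. Delving into out-of-distribution detection with vision-language representations. In \emph{Proc. NeurIPS}, 2022.
\bibitem[Radford et~al.(2021)]{radford2021} A.~Radford et~al. Learning transferable visual models from natural language supervision. In \emph{Proc. ICML}, 2021.
\bibitem[Russo(1981)]{russo1981} L.~Russo. On the critical percolation probabilities. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 56, 1981.
\bibitem[Sekeh and Wisell(2026)]{sekeh2026} S.~Sekeh and M.~Wisell. A theoretical analysis of environment-aware out-of-distribution detection for vision--language models. arXiv:2610.27211, 2026.
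\bibitem[Udayangani et~al.(2026)]{udayangani2026} N.~Udayangani, F.~Salim, C.~Leckie, and S.~Erfani. Out-of-distribution detection in continual learning. arXiv:2610.25901, 2026.
\bibitem[Xu(2026)]{xu2026} P.~Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.
\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the inequality $\sum_iI(Y_i;M\mid F)\le I((Y_i)_i;M\mid F)$ for variables $Y_i$ that are independent given $F$.
We also use three standard facts about the standard Gaussian measure $\mathcal N$ in any finite dimension \citep{gross1975,bakry2014}.
\begin{enumerate}
\item[(G1)] For every random vector $U$, $\|\E U\|^2\le2\,\KL(U\,\|\,\mathcal N)$.
\item[(G2)] (Logarithmic Sobolev inequality.) For smooth bounded $\phi>0$,
\[
\mathrm{Ent}(\phi):=\E_{\mathcal N}[\phi\log\phi]-\E_{\mathcal N}[\phi]\log\E_{\mathcal N}[\phi]\le\tfrac12\,\E_{\mathcal N}\big[\|\nabla\phi\|^2/\phi\big].
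\]
\item[(G3)] (Entropy contraction.) If $\xi\sim\mathcal N$ is independent of $U$ and $0\le\rho\le1$, then
\[
\KL\big(\rho U+\sqrt{1-\rho^2}\,\xi\,\|\,\mathcal N\big)\le\rho^2\,\KL(U\,\|\,\mathcal N).
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
We work in the Hilbert space of square-integrable $\R^d$-valued functions of $(X,M)$, with inner product $\ip{U}{U'}_2=\E\ip{U}{U'}$.
For a fixed cluster $\Gamma$, let $\Pi_\Gamma=\E[\,\cdot\mid M,X_\Gamma]$.
This is an orthogonal projection whose range grows with $\Gamma$, and $J(\Gamma)=\sum_c\|\Pi_\Gamma S_{r_c}\|_2^2$.

\emph{Step 1: nodes outside the cluster.} We claim that
\begin{align}
\Pi_\Gamma S_v&=\Pi_\Gamma X_v\qquad\text{for every }v\notin\Gamma,\label{eq:exchange}\\
\sum_{v\notin\Gamma}\|\Pi_\Gamma X_v\|_2^2&\le2Cm.\label{eq:budget}
\end{align}
For each leaf $a$, both $S_v$ and $X_v$ have covariance $\ind\{v\preceq a\}I_d$ with $z_a$.
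Both are uncorrelated with $X_\Gamma$, because $\Gamma$ contains neither $v$ nor any leaf.
By joint Gaussianity, $S_v-X_v$ is independent of $(Z,X_\Gamma)$, and hence of $(M,X_\Gamma)$.
It has mean zero, which proves (\ref{eq:exchange}).

For (\ref{eq:budget}), apply (G1) to the conditional law of $(X_v)_{v\notin\Gamma}$ given $(M,X_\Gamma)$ and take expectations.
The left side of (\ref{eq:budget}) is then at most $2I((X_v)_{v\notin\Gamma};M\mid X_\Gamma)\le2I(X;M)=2I(Z;M)=2Cm$.

\emph{Step 2: telescoping along paths.}
For a non-root node $v$, let $\bar v$ be its parent, and let $\Gamma\setminus v$ be the cluster obtained from $\Gamma$ by deleting $v$ and all its descendants.
Put $\Pi^v=\Pi_{\Gamma\setminus v}$ if $v$ is not a root, and $\Pi^v=0$ if it is.
Along each path from a root to a leaf, these projections increase from $0$ to $\Pi_\Gamma$.
Hence $\Delta_v=\Pi^v-\Pi^{\bar v}$ is an orthogonal projection with $\Delta_v\Pi^v=\Delta_v$, and
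\[
\Pi_\Gamma X_a=\sum_{r_c\prec v\preceq a}\Delta_vX_a\qquad\text{for each leaf }a\succeq r_c .
\]
The node $v$ lies outside $\Gamma\setminus v$, and outside $\Gamma\setminus\bar v$ when $\bar v$ is not a root.
So (\ref{eq:exchange}) gives $\Delta_vS_v=\Delta_vX_v$.
Summing the last display over the leaves of tree $c$ yields
\[
\Pi_\Gamma S_{r_c}=\sum_{v\succ r_c}\Delta_vS_v=\sum_{v\succ r_c}\Delta_vX_v .
\]
Taking the inner product with $S_{r_c}$ and summing over $c$, we obtain
\begin{equation}\label{eq:identity}
J(\Gamma)=\sum_c\sum_{v\succ r_c}\ip{\Delta_vS_{r_c}}{\Pi^vX_v}_2 .
\end{equation}
Now $\|\Delta_vS_{r_c}\|_2^2\le\|\Pi_\Gamma S_{r_c}\|_2^2-\|\Pi^{\bar v}S_{r_c}\|_2^2$.
If $\bar v=r_c$, the right side equals $\|\Pi_\Gamma S_{r_c}\|_2^2$.
Otherwise it is at most $J(\Gamma)-J(\Gamma\setminus\bar v)$, since every term of $J$ is monotone in the cluster.
Each parent has two children, so the Cauchy--Schwarz inequality applied to (\ref{eq:identity}) gives
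\begin{equation}\label{eq:cs}
J(\Gamma)\le\Big(2J(\Gamma)+2\sum_{u\in\mathcal V}\big[J(\Gamma)-J(\Gamma\setminus u)\big]\Big)^{1/2}
\Big(\sum_{v\text{ non-root}}\|\Pi^vX_v\|_2^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: averaging over the marks.}
Let $\Gamma=\Gamma_p$ with $0<p<1$, and put $j(p)=\E J(\Gamma_p)$.
This is a polynomial in $p$, nonnegative and non-increasing on $[0,1]$.
For $u\in\mathcal V$, the cluster $\Gamma\setminus u$ does not depend on the mark of $u$, and it equals $\Gamma$ when $u$ is marked.
Therefore
\[
\E\big[J(\Gamma)-J(\Gamma\setminus u)\big]=(1-p)\big(\E[J(\Gamma)\mid u\text{ unmarked}]-\E[J(\Gamma)\mid u\text{ marked}]\big).
\]
Differentiating the product measure, as in \citet{russo1981}, shows that the sum of these terms over $u\in\mathcal V$ is $-(1-p)j'(p)$.
The same observation gives, for $v\in\mathcal V$,
\[
p\,\E\|\Pi^vX_v\|_2^2=\E\big[\ind\{v\text{ marked}\}\|\Pi_\Gamma X_v\|_2^2\big]\le\E\big[\ind\{v\notin\Gamma\}\|\Pi_\Gamma X_v\|_2^2\big].
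\]
The outer inequality also holds for a leaf $v$, because then $v\notin\Gamma$ and $\Pi^v=\Pi_\Gamma$.
By (\ref{eq:budget}), the last sum in (\ref{eq:cs}) has expectation at most $2Cm/p$.
Taking expectations in (\ref{eq:cs}) and using Cauchy--Schwarz again,
\begin{equation}\label{eq:ode}
j(p)^2\le\frac{4Cm}{p}\,\big(j(p)-(1-p)j'(p)\big).
\end{equation}

\emph{Step 4: integration.}
Put $\psi(p)=(1-p)j(p)$.
Then (\ref{eq:ode}) implies $\psi(p)^2\le-(4Cm/p)\,\psi'(p)$.
Fix $p_0\le1/2$; we may assume $\psi(p_0)>0$.
Then $m>0$ and $\psi>0$ on $[0,p_0]$, and $(1/\psi)'\ge p/(4Cm)$ on $(0,p_0]$.
Integrating gives $1/\psi(p_0)\ge p_0^2/(8Cm)$.
Hence $j(p_0)\le2\psi(p_0)\le16Cm/p_0^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lookalike}}

\begin{proof}
Write $W=(W_c)_c$ and $V=(V_c)_c$.
Given $F$, the vectors $W_c$ and $(X_v)_{v\notin\Gamma_p}$ are independent standard Gaussians.

\emph{Step 1: information about $W$.}
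Fix a value of $F$, and for each value $\mu$ of $M$ let $\phi_\mu(w)=\Pr[M=\mu\mid F,W=w]$.
Adding a vector $b$ to $w_c$ has the same effect on $Z$ as adding $\theta b$ to every leaf increment of tree $c$.
So $\phi_\mu$ is the Gaussian convolution of a $[0,1]$-valued function of the leaf increments, evaluated at a linear function of $w$.
It is smooth, and it is either identically zero or everywhere positive.
Differentiating the Gaussian density of the leaf increments gives
\[
\nabla_{w_c}\phi_\mu(w)=\theta\,\E\big[S_{r_c}\ind\{M=\mu\}\mid F,W=w\big]
=\theta\,\phi_\mu(w)\,\E[S_{r_c}\mid M=\mu,F,W=w].
\]
Since $I(W;M\mid F)=\E\sum_\mu\mathrm{Ent}(\phi_\mu)$, fact (G2) yields
\[
I(W;M\mid F)\le\frac{\theta^2}{2}\sum_c\E\,\big\|\E[S_{r_c}\mid M,F,W]\big\|^2 .
\]
By (\ref{eq:split}), knowing $(F,W)$ is equivalent to knowing $(\Gamma_p,X_{\Gamma_p},V)$.
The pair $(\Gamma_p,V)$ is independent of $(X,M)$, so the sum on the right equals $\E J(\Gamma_p)$.
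Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:infoW}
\frac1C\sum_cI(W_c;M\mid F)\le\frac1C\,I(W;M\mid F)\le\frac{8\theta^2m}{p^2}.
\end{equation}

\emph{Step 2: reduction to a single increment.}
Call a leaf \emph{clean} if its parent lies in $\Gamma_p$.
This event is determined by $(F,a)$ and fails with probability at most $pH$.
For a clean leaf $a$ of tree $c$, there is a vector $b_a$ determined by $F$ such that
\[
z_a=b_a+\theta W_c+X_a,\qquad \tilde z_a=b_a+\theta\tilde W_c+\tilde X_a .
\]
The distance in the lemma is therefore at most $pH$ plus the average, over all leaves, of the distance between the first and third of the following triples:
\[
(M,F,\theta W_c+X_a),\qquad(M,F,\theta W_c+\tilde X_a),\qquad(M,F,\theta\tilde W_c+\tilde X_a).
\]

\emph{Step 3: the two replacements.}
The divergence of the first triple from the second is at most $I(X_a;M\mid F,W)$.
The $CN$ leaf increments are independent given $(F,W)$, so these informations sum to at most $I(X,V,\Gamma_p;M)=Cm$.
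By the inequalities of Pinsker and Jensen, the average distance between the first two triples is at most $\sqrt{m/(2N)}$.

Next apply (G3), with $\rho^2=\theta^2/(1+\theta^2)$, to the conditional law of $W_c$ given $(M,F)$.
It shows that the divergence of the second triple from the third is at most $\theta^2I(W_c;M\mid F)$.
By (\ref{eq:infoW}), their average distance is at most $\sqrt{4\theta^4m/p^2}=2\theta^2\sqrt m/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set
\[
\beta=\frac\delta5,\quad H=\lceil4\log_2(1/\gamma)\rceil,\quad \sigma=\sqrt{H+2},\quad\theta=4\gamma\sigma,\quad p=\frac\beta H,\quad R=\lceil n/\beta^2\rceil .
\]
Since $\gamma\le1/50$, we have $\theta\le1/2$. Also $\theta^{-4}\le\gamma^{-4}\le N\le2\gamma^{-4}$.

\emph{Step 1: a random stream.}
For $s\in[T]$ and $l\in[L]$, let $Z^{s,l}$ be independent copies of the forest.
Let the anchors $A_{s,c}$ be further independent standard Gaussian vectors.
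Write $c(a)$ for the tree containing the leaf $a$, and $\nu(z)=z/\|z\|$.
For $s\le T$, let $\Env_s$ be uniform on the list
\[
\big(\nu(A_{s,c(a)}+z^{s,l}_a),\ c(a)\big),\qquad l\in[L],\quad a\text{ a leaf}.
\]
The entries with a given $l$ form \emph{block} $(s,l)$, which has mass $1/L$ in $\Env_s$.

Choose $(s^*,l^*)$ uniformly from $[T]\times[L]$, and construct $\Gamma_p$, $V$ and $F$ for that copy of the forest.
Let $Q$ be the conditional law, given $F$, $s^*$ and the anchors, of
\[
\big(\nu(A_{s^*,c(a)}+\tilde z_a),\ c(a)\big),\qquad a\text{ a uniform leaf},
\]
and let $Q^I$ be its image marginal.
Let $\Env_{T+1}$ be uniform on $R$ independent draws from $Q$.
Each draw uses its own leaf and its own fresh Gaussians.

\emph{Step 2: the stream is $\gamma$-separated with probability at least $1-\beta$.}
Let $\eta=\theta\sqrt{1-\theta^2}$, and define $u_{t,c}=\nu(U_{t,c})$, where
\[
U_{T+1,c}=-V_c,\qquad U_{s^*,c}=\eta A_{s^*,c}+V_c,\qquad U_{s,c}=A_{s,c}\quad(s\le T,\ s\ne s^*).
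\]
Condition on $s^*$, $l^*$, $\Gamma_p$ and the leaves used in the $R$ draws.
The vectors $U_{t,c}$ and the unnormalized images are then jointly Gaussian and centered, with independent and identically distributed coordinates.
Each image has variance $\sigma^2$ per coordinate.
Its nonzero covariances with the anchors and the vectors $V_c$, per coordinate, are as follows.
\begin{itemize}
\item An image of class $c$ in $\Env_s$, $s\le T$, has covariance $1$ with $A_{s,c}$.
\item An image of class $c$ in $\Env_{T+1}$ has covariance $1$ with $A_{s^*,c}$ and, by (\ref{eq:split}), covariance $-\eta$ with $V_c$.
\end{itemize}
Hence $U_{t,c}$ is uncorrelated with every image outside class $c$ of $\Env_t$.
Its correlation with each image of that class is at least
\[
\frac{\eta}{\sigma\sqrt{1+\eta^2}}\ge\frac{3\theta}{4\sigma}=3\gamma .
\]
Fix a prototype and an image, and scale both to have unit variance per coordinate.
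By Bernstein's inequality, their squared norms and their inner product, divided by $d$, are all within $\gamma/4$ of their means, except with probability $6e^{-\gamma^2d/K}$.
In that case their cosine is within $\gamma$ of their correlation.
There are $(T+1)C(TLCN+R)$ such pairs.
By the assumption on $d$ and a union bound, Definition~\ref{def:separated} holds with $\ell=\gamma$, except with probability $\beta$.

\emph{Step 3: the memory does not distinguish old images from new ones.}
Let $M=M_T$.
Given $\omega$ and the anchors $A$, the $TL$ forests are independent, so
\[
\sum_{s,l}I(M;Z^{s,l}\mid\omega,A)\le B\log2\le B .
\]
Given $(\omega,A,s^*,l^*)$, the state $M$ is a function of $Z^{s^*,l^*}$ and of independent randomness, namely the other forests and the sampling indices.
It is therefore a summary, and its information per tree is on average at most $\bar m=B/(TLC)$.

Let $\mathcal K=(\omega,A,s^*,l^*,M,F)$.
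Let $x^{\rm old}$ be a uniform image of block $(s^*,l^*)$, and let $x^{\rm new}$ be a fresh draw from $Q^I$.
Apply Lemma~\ref{lem:lookalike} conditionally, and then use Jensen's inequality and $N\ge\theta^{-4}$. This gives
\begin{equation}\label{eq:close}
\TV\big((\mathcal K,x^{\rm old}),(\mathcal K,x^{\rm new})\big)\le\beta+\frac{3\theta^2H\sqrt{\bar m}}{\beta}\le2\beta .
\end{equation}
The last inequality requires $\bar m\le\beta^4/(48^2\gamma^4H^2(H+2)^2)$, which follows from the assumption on $B$.

\emph{Step 4: the learner cannot overfit the last list.}
Let $x_1,\ldots,x_R$ be the images of $\Env_{T+1}$.
Given $\mathcal K$, they are independent with law $Q^I$.
Let $f:\Sph\to[0,1]$ be any function determined by $\mathcal K$ and the learner's final detector or score. We claim that
\begin{equation}\label{eq:overfit}
\E\Big[\frac1R\sum_{i=1}^Rf(x_i)-\int f\,dQ^I\Big]\le\beta .
\end{equation}
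If the learner draws $n$ examples, condition also on their indices.
Then $f$ is independent of the other $x_i$, and the left side is at most $n/R\le\beta$.
If the learner has full access, then given $\mathcal K$ the function $f$ lies in a fixed family of at most $2^n$ functions.
Hoeffding's lemma and the maximal inequality then bound the left side by $\sqrt{n\log2/(2R)}\le\beta$.

\emph{Step 5: conclusion.}
Given $\mathcal K$, the last list and the final detector $D=D_{T+1}$ are independent of $(x^{\rm old},x^{\rm new})$.
Applying (\ref{eq:close}) to the test $(\mathcal K,x)\mapsto\E[D(x)\mid\mathcal K]$ gives $\E D(x^{\rm new})-\E D(x^{\rm old})\le2\beta$.
Let $Y$ be $\TPR_{T+1}$ minus the fraction of block $(s^*,l^*)$ that $D$ accepts.
By (\ref{eq:overfit}) with $f=D$, we have $\E Y\le3\beta$.
Since $Y\ge-1$, Step 2 gives
\[
\E[Y\mid\text{the stream is $\gamma$-separated}]\le\frac{4\beta}{1-\beta}\le\delta .
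\]
The stream and $(s^*,l^*)$ are independent of $\omega$ and of the sampling indices.
So there is a fixed $\gamma$-separated stream, with a fixed block $(s,l)$, on which $\E Y\le\delta$.
This block has mass $1/L$ in $\Env_s$, which proves the first claim.

Now let $L=1$, so that $x^{\rm old}\sim P^I_{s^*}$.
Let $g$ be the final score, and put $\chi(x,x')=\ind\{g(x)>g(x')\}+\frac12\ind\{g(x)=g(x')\}$.
Apply (\ref{eq:close}) to the test $(\mathcal K,x')\mapsto\E[R^{-1}\sum_i\chi(x_i,x')\mid\mathcal K]$.
With $f(x)=\int\chi(x,x')\,dQ^I(x')$, this gives
\[
\E\,\AUROC_{T+1}(s^*)\le\E\Big[\frac1R\sum_if(x_i)\Big]+2\beta .
\]
By symmetry $\int f\,dQ^I=\frac12$, so (\ref{eq:overfit}) bounds the right side by $\frac12+3\beta$.
The preceding conditioning argument, applied to $Y=\AUROC_{T+1}(s^*)-\frac12$, proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
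For fixed unit vectors $u,x$, the Johnson--Lindenstrauss bound gives $|\ip{Gu}{Gx}-\ip ux|\le\gamma/8$ except with probability $4e^{-\gamma^2k/K}$.
With probability at least $1-\zeta/2$, this holds for all pairs, equal or distinct, among the prototypes $u_{t,c}$ and the sampled images.
It holds trivially if $G$ is the identity.
On this event no clipping occurs, and $\|\hat x-Gx\|\le\gamma/100$ for every sampled image.

\emph{Consistency.}
Fix $t$ and $c$, and let $u^*=(Gu_{t,c},-\ell-\gamma/2)$.
The stream has at least two environments, so $-1\le\ell\le1-\gamma$, and $\|u^*\|\le3/2$.
Every $\xi\in\mathcal S$ satisfies $\|\xi\|^2\le3$ and
\[
\ip{u^*}{\xi}\ge\frac\gamma2-\frac\gamma8-\frac{3\gamma}{200}\ge\frac\gamma4 .
\]
Each update raises $\ip{u^*}{v_c}$ by at least $\gamma/4$ and $\|v_c\|^2$ by at most $5$.
After $i$ updates, $i\gamma/4\le\frac32\sqrt{5i}$, so $i\le180/\gamma^2$ and $\|v_c\|\le30/\gamma$.
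The loop thus ends with $\ip{v_c}{\xi}>1$ for all $\xi\in\mathcal S$.
Replacing $\hat x$ by $Gx$ changes this inner product by at most $0.3$.
Hence $D_t$ accepts all sampled images of $\Env_t$ and rejects all sampled images of earlier environments.

\emph{Generalization.}
Each $v_c$ lies in $(h\mathbb Z)^k\times\mathbb Z$ and has norm at most $30/\gamma$.
Given $G$, all outputs therefore belong to a fixed class $\mathcal H$ with $\log|\mathcal H|\le C(k+1)\log(1+60/(\gamma h))=O(Ck\log(2k/\gamma))$.
A fixed set of $P^I_s$-mass above $\varepsilon$ misses all $n_0$ examples of $\Env_s$ with probability at most $e^{-\varepsilon n_0}$.
Apply this to the acceptance and rejection regions of all members of $\mathcal H$, in all environments.
The total failure probability is at most $2(T+1)|\mathcal H|e^{-\varepsilon n_0}\le\zeta/2$.
Together with consistency, this gives the stated rates.
Finally, a sketch takes $O(k\log(2k/\gamma))$ bits.
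\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Apply Theorem~\ref{thm:upper} with accuracy and failure probability both equal to $\varepsilon/20$.
Its conditions hold with $k=\min\{d,\lceil K_1\gamma^{-2}\Lambda\rceil\}$ and $n_0=\lceil K_2C\kappa\Lambda^2/\varepsilon\rceil$, for suitable absolute constants $K_1$ and $K_2$.
Both expected error rates are at most $\varepsilon/10\le0.05$, so (\ref{eq:goal}) holds.
The memory is $O(Tn_0k\Lambda)=O(TC\kappa^2\Lambda^4/\varepsilon)$.

(b) Put $\delta=1/10$ and $L=\lfloor0.8/\varepsilon\rfloor\ge0.4/\varepsilon$.
Let $\gamma'=\max\{\gamma,\sqrt{K_3(\Lambda+\log n)/d}\}$, where the absolute constant $K_3$ is large enough for the dimension condition of Theorem~\ref{thm:lower} to hold at margin $\gamma'$.
The assumption on $d$ ensures that $\gamma'\le1/50$.
Every $\gamma'$-separated stream is $\gamma$-separated.
On each such stream, a learner satisfying (\ref{eq:goal}) has
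\[
\E\,\TPR_{T+1}-L\,\E\,\FPR_{T+1}(s)\ge0.15>\delta\qquad\text{for all }s\le T .
\]
Theorem~\ref{thm:lower} therefore forces $B>\delta^4TCL/(K\gamma'^4\log^4(1/\gamma'))$.
Since $\log(1/\gamma')\le\log(1/\gamma)$, the claim follows.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:isolated}]
The first claim is Theorem~\ref{thm:lower} with $\gamma=1/50$, $T=L=1$ and $B=0$.
For the second, accept $x$ if it is at distance less than $\gamma$ from a current example.
By Definition~\ref{def:separated}, images of different environments are almost surely at distance at least $\gamma$, so there are no false positives.
A $(\gamma/3)$-net partitions the sphere into at most $(7/\gamma)^d$ cells of diameter less than $\gamma$.
A cell of mass $q$ contributes at most $q(1-q)^n\le1/n$ to the expected rejected mass, so the total is at most $\varepsilon$.
\end{proof}

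\begin{proof}[Proof of Corollary~\ref{cor:average}]
On streams of two environments the two requirements coincide, so the lower bound is Theorem~\ref{thm:main}(b) with $T=1$.
For the upper bound, let $\mathcal M$ consist of only $n_0$ slots.
At the end of step $t$, overwrite slot $i$ with $\hat x_i$ with probability $1/t$, independently for each $i$.
At the start of step $t\ge2$, the images behind the slots are independent draws from $\frac1{t-1}\sum_{s<t}P^I_s$.
The proof of Theorem~\ref{thm:upper} applies with these at most $T$ mixtures added to the union bound, and the memory is $O(n_0k\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
(a) Accept an image when its predicted class belongs to $\Env_{T+1}$.
This detector satisfies (\ref{eq:goal}) at step $T+1$, which is the only step used in the proof of Theorem~\ref{thm:main}(b).

(b) Let the algorithm use $B$ bits, and put $n=\lceil1/(\varepsilon\gamma^4)\rceil$. We may assume $B\le n$.
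Consider the streams of Theorem~\ref{thm:lower} with $T=C=1$, margin $4\gamma$, $\delta=1/10$ and $L=\lfloor0.4/\varepsilon\rfloor$.
Repeat the two lists so that they have equal length.
Feed the algorithm the points $(x,1)/\sqrt2$, first those of $\Env_1$ with label $-1$ and then those of $\Env_2$ with label $+1$.
The normalization of $(u_{2,1},-\ell-2\gamma)$ separates these points with margin at least $\gamma$.
The algorithm thereby defines a full-access $(B,n)$-learner with $\E\,\TPR_2\ge1-2\varepsilon\ge0.95$ and $L\,\E\,\FPR_2(1)\le2\varepsilon L\le0.8$.
By Theorem~\ref{thm:lower}, $B=\Omega\big(L/(\gamma^4\log^4(1/\gamma))\big)$.
\end{proof}

\end{document}
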